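# Tight Bounds on the Number of Reference Solutions for Safe Pattern Pruning over the Elastic Net Path

Claude

*Autonomous unpublished manuscript*

## Summary

Safe pattern pruning discards patterns using a region known to contain the dual optimum. In Elastic Net model selection, this region is built from reference solutions at other hyperparameter values. We determine how many references are needed, in the worst case, to obtain a region of relative radius $\epsilon$ for every $\lambda\in[\lambda_{\max}/T,\lambda_{\max}]$ and every ridge ratio $\kappa\ge0$. With $d$ patterns, the number is

$$\Theta\Big(\epsilon^{-2}\min\big\{\sqrt{\log T\,\log d},\ \epsilon^{-1}\log T\big\}\Big),$$

provided that $T\ge32$, $\epsilon\le10^{-3}$ and $\log d\ge C\log T\log(1/\epsilon)$ for an absolute constant $C$. The lower bound is an explicit graph database with the squared or squared hinge loss. It covers every intersection of balls and half-spaces whose centers and normals lie in the span of the references. The upper bound holds for smooth convex losses and is attained by single balls. In this range, combining references therefore improves the worst-case count by at most a constant factor.

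## Keywords

Predictive pattern mining, Safe screening, Elastic Net, Regularization path, Model selection, Kolmogorov width

## Introduction

Molecules, gene sets and protein sequences are naturally described by the substructures they contain. Predictive pattern mining uses these substructures, called *patterns*, as the features of a sparse linear model. A small database can contain exponentially many patterns, so training requires a way to discard most of them unseen. Safe pattern pruning (SPP) [1] does this with the GAP safe ball [2], a ball around a feasible solution that contains the dual optimum.

The ball is useful only when it is small, which requires a good *reference solution*. Yoshida et al. [3] observed that model selection supplies such references. They traverse a grid of the two Elastic Net [4] hyperparameters and intersect the balls obtained from two neighboring grid points. They report speedups and expect three or more references to screen out more. This raises the question of how far the approach can go: how many references are needed to give a small safe region on the whole two-dimensional path, if any number of them may be combined?

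There are three related lines of work. We state their rates for radius $\epsilon$, which corresponds to a duality gap of order $\epsilon^2$.

The first concerns one hyperparameter. There, $O(1/\epsilon)$ solutions suffice on a bounded range, for the Lasso [5] and for wider classes of problems [6, 7].

The second concerns several hyperparameters. Blechschmidt et al. [8] obtained the rate $\epsilon^{-2}$ for two parameters on a bounded domain, with problem-dependent constants. Giesen et al. [9] compute such covers by Benson's algorithm. These results do not determine how the count grows with the number of patterns.

The third combines solutions linearly. Dong et al. [10] showed that expansion in a small basis can be much more efficient than a grid when the path is smooth. A lower bound on grid size therefore says little about methods that combine references.

Our main contribution is a lower bound for the Elastic Net itself that allows arbitrary linear combinations of references. We also prove a matching upper bound under the conditions given in the Summary. For a fixed range of $\lambda$, the count grows as $\sqrt{\log d}/\epsilon^2$ until it saturates at $\epsilon^{-3}$. The cubic rate is larger than two hyperparameters would suggest. It needs exponentially many patterns, and we realize it with a graph database of polynomial size.

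## Results

### Notations

We write $[m]=\{1,\dots,m\}$ and $a_+=\max\{a,0\}$. The norm $\|\cdot\|$ is Euclidean, and $\mathbf 1$ is the all-ones vector. All constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

### Problem Setup: The Two-Dimensional Path

Consider $n$ instances and at most $d$ patterns. The column $x_j\in\{0,1\}^n$ of $X$ records where pattern $j$ occurs. For graph data, the patterns are all connected labeled subgraphs.

Let $L$ be a convex loss with $\gamma$-Lipschitz gradient and $\inf L=0$. Put $\mu=\lambda\kappa$ and $\omega=(\lambda,\mu)$. The primal and dual objectives of [3] are

$$P_\omega(\beta,\beta_0)=L(X\beta+\beta_0\mathbf 1)+\lambda\|\beta\|_1+\tfrac\mu2\|\beta\|^2,$$

$$D_\omega(\alpha)=-L^*(-\alpha)-\tfrac1{2\mu}\sum_j\big(|x_j^\top\alpha|-\lambda\big)_+^2,\qquad \mathbf 1^\top\alpha=0 .$$

For $\mu=0$, the sum is replaced by the constraints $|x_j^\top\alpha|\le\lambda$. We assume that the primal minima are attained, including that of the intercept-only model. The dual optimum is $\alpha^*(\omega)=-\nabla L(X\beta^*+\beta_0^*\mathbf 1)$.

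Let $\Delta>0$ be the loss of the intercept-only model, $\alpha^0$ its dual vector, and $\lambda_{\max}=\|X^\top\alpha^0\|_\infty>0$. The *path domain* is

$$\lambda_{\min}:=\lambda_{\max}/T\le\lambda\le\lambda_{\max},\qquad 0\le\kappa<\infty .$$

The experiments in [3] use $T=100$. We set

$$\Lambda=\log T,\qquad H=\log(dT^2/\epsilon^4),\qquad r_0=\sqrt{2\gamma\Delta},$$

and measure radii relative to $r_0$.

Two losses are used in the lower bound: the squared loss $\frac12\|y-z\|^2$ and the squared hinge loss $\frac12\sum_i(1-y_iz_i)_+^2$. For balanced labels $\pm1$, both have $r_0=\sqrt n$ and $\alpha^0=y$. Both satisfy $-L^*(-\alpha)=y^\top\alpha-\frac12\|\alpha\|^2$, subject to $y_i\alpha_i\ge0$ in the hinge case.

### Safe Regions Built from References

A region is *safe* at $\omega$ if it contains $\alpha^*(\omega)$. It *screens* pattern $j$ if the supremum of $|x_j^\top\alpha|$ over the region is less than $\lambda$. Any feasible pair gives the safe GAP ball [2, 3]

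$$\|\alpha-\tilde\alpha\|\le\sqrt{2\gamma\big(P_\omega(\tilde\beta,\tilde\beta_0)-D_\omega(\tilde\alpha)\big)}. \tag{1}$$

**Definition.** Let $W\subseteq\mathbb R^n$ be a linear subspace. A region is *$W$-based* if it is an intersection of balls with centers in $W$ and half-spaces with normals in $W$. The radii and offsets are arbitrary.

Given $N$ reference dual vectors, let $W$ be their span together with $y$ and $\mathbf 1$, so that $\dim W\le N+2$. The one-reference and two-reference regions of [3] are $W$-based. So are their extensions to any number of references, with rescaled, interpolated or extrapolated centers. A reference may also be an intermediate iterate or come from another cross-validation fold.

### A Lower Bound for Any Combination of References

Define

$$\Phi=\epsilon^{-2}\min\big\{\sqrt{\Lambda\log d},\ \Lambda/\epsilon\big\}.$$

**Theorem 1 (Lower bound).** There are absolute constants $c,C>0$ with the following property. Let $0<\epsilon\le10^{-3}$, $T\ge32$ and $\log d\ge C\Lambda\log(1/\epsilon)$. Then there is a graph database with balanced labels $\pm1$, at most $d$ patterns, and total size polynomial in $T$ and $1/\epsilon$, for which the following holds under the squared loss and under the squared hinge loss.

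For every subspace $W$ with $\dim W\le c\Phi$, there is a point $\omega$ of the path domain at which:

1. $\operatorname{dist}(\alpha^*(\omega),W)>\epsilon r_0$, and every safe $W$-based region has diameter greater than $2\epsilon r_0$;
2. some pattern satisfies $|x_j^\top\alpha^*(\omega)|\le(1-\epsilon)\lambda$, but no safe $W$-based region screens it.

The proof is given in Note S1. The subspace may be chosen with full knowledge of the data, so part 1 bounds the Kolmogorov width [11] of the set of dual optima. Part 2 shows that the large diameter causes an actual failure of screening.

The construction has three ingredients.

- Features occurring with multiplicities $2,4,\dots,2^m$ are suppressed one after another as $\kappa$ grows. Together with the variation of $\lambda$, this gives about $\sqrt m/\epsilon^2$ well-separated solutions, for $m$ up to about $\epsilon^{-2}$.
- Those solutions span only about $m$ dimensions. We therefore add features tangent to a paraboloid, one for each solution. Each displaces its own solution by about $\epsilon$ in a new orthogonal direction.
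- Rescaled copies repeat this on $\Theta(\Lambda)$ scales of $\lambda$.

### A Matching Upper Bound

**Theorem 2 (Upper bound).** Let $0<\epsilon\le1$ and $T\ge3$. For every dataset and loss as in the Problem Setup, there is a set of

$$O\Big(\epsilon^{-2}\min\big\{\sqrt{\Lambda H},\ \Lambda/\epsilon\big\}\Big)$$

optimal solutions at points of the path domain with the following property. At every point of the domain, the primal part of one of them and a convex combination of at most three of their dual parts give a GAP ball of radius at most $\epsilon r_0$. The ball of radius $\epsilon r_0$ around the dual part of that one solution is also safe.

The proof is given in Note S2. Under the assumptions of Theorem 1 we have $H=O(\log d)$, which gives the following.

**Corollary.** Under the assumptions of Theorem 1 on $\epsilon$, $T$ and $d$, the worst-case number of references needed for safe regions of diameter at most $2\epsilon r_0$ on the whole path domain is $\Theta(\Phi)$. This is true when each region must be a single ball centered at a reference. It is also true when any region based on the span of the references, $y$ and $\mathbf 1$ is allowed.

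### An Explicit Sweep

Theorem 2 asserts the existence of the references. For the squared loss, we also give a forward sweep that finds them, in the manner of the adaptive steps of [7]. Put

$$\delta=\epsilon^2/4,\qquad \mu_-=\delta\lambda_{\min}^2/\Delta,\qquad \mu_+=d\lambda_{\max}^2/(\delta\Delta). \tag{2}$$

For each $\lambda=\lambda_{\max}(1-\epsilon)^i\ge\lambda_{\min}$, solve at $\kappa=0$ and at $\kappa=\mu_-/\lambda$. Then, until $\lambda\kappa>2\mu_+$, repeatedly replace $\kappa$ by $\kappa e^h$ and solve again, where

$$h=\min\{1,\epsilon/\sqrt b\},\qquad b=\lambda\kappa\|\beta^*\|^2/(2\Delta).$$

**Theorem 3 (Sweep).** For the squared loss, $0<\epsilon\le1/2$ and $T\ge3$, the sweep solves $O\big(\Lambda\sqrt H/\epsilon^2+\Lambda H/\epsilon\big)$ problems. At every point of the path domain, one of its solutions, with its dual part rescaled, gives a GAP ball of radius at most $2\epsilon r_0$.

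The proof is given in Note S3. For fixed $T\ge32$, $\epsilon\le 10^{-3}$ and $C\Lambda\log(1/\epsilon)\le\log d\le\epsilon^{-2}$, this count has the optimal order. A logarithmic grid of spacing $\epsilon$ over the same range has $\Theta(\Lambda H/\epsilon^2)$ points.

## Discussion

For the squared loss and fixed $\kappa$, $O(\Lambda/\epsilon)$ references suffice regardless of the number of patterns (see (7) below). Tuning $\kappa$ as well changes this. The worst-case count then depends on $d$, and it can reach $\Lambda/\epsilon^3$. In the range of the Corollary, intersecting more balls cannot reduce the order of the count, whereas the choice of grid matters.

The results have several limits:

- They are worst-case statements about the number of references, not about running time. They are consistent with the speedups measured in [3].
- The hard database uses a very wide range of $\kappa$, and the constants are not optimized.
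- A rule that uses further directions, such as pattern columns as half-space normals, is covered only if those directions are counted in $\dim W$.
- We do not determine the exact order for $\log d<C\Lambda\log(1/\epsilon)$, or give a sweep of optimal order in every regime.

## References

1. K. Nakagawa, S. Suzumura, M. Karasuyama, K. Tsuda, I. Takeuchi. Safe pattern pruning: an efficient approach for predictive pattern mining. KDD, 2016.
2. E. Ndiaye, O. Fercoq, A. Gramfort, J. Salmon. Gap Safe screening rules for sparsity enforcing penalties. JMLR, 2017.
3. T. Yoshida, H. Hanada, K. Nakagawa, K. Taji, K. Tsuda, I. Takeuchi. Efficient model selection for predictive pattern mining model by safe pattern pruning. arXiv:2306.13561, 2023.
4. H. Zou, T. Hastie. Regularization and variable selection via the elastic net. JRSS B, 2005.
5. J. Mairal, B. Yu. Complexity analysis of the Lasso regularization path. ICML, 2012.
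6. J. Giesen, J. Müller, S. Laue, S. Swiercy. Approximating concavely parameterized optimization problems. NIPS, 2012.
7. E. Ndiaye, T. Le, O. Fercoq, J. Salmon, I. Takeuchi. Safe grid search with optimal complexity. ICML, 2019.
8. K. Blechschmidt, J. Giesen, S. Laue. Tracking approximate solutions of parameterized optimization problems over multi-dimensional (hyper-)parameter domains. ICML, 2015.
9. J. Giesen, S. Laue, A. Löhne, C. Schneider. Using Benson's algorithm for regularization parameter tracking. AAAI, 2019.
10. Q. Dong, P. Grigas, V. Gupta. Beyond discretization: learning the optimal solution path. AISTATS, 2025.
11. A. Pinkus. *n-Widths in Approximation Theory*. Springer, 1985.
12. R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory, 1974.
13. G. J. Minty. Monotone (nonlinear) operators in Hilbert space. Duke Math. J., 1962.
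14. Yu. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

## Note S1: Proof of Theorem 1

We build the example with real features and then convert it into a graph database.

### Weighted designs

A *weighted design* consists of a vector $y$ and real columns $x_j$ with positive integer weights $w_j$. For $\mu>0$, put

$$P(b)=\tfrac12\|y-Xb\|^2+\sum_j\Big(\lambda|b_j|+\frac{\mu b_j^2}{2w_j}\Big),$$

$$D(\alpha)=y^\top\alpha-\tfrac12\|\alpha\|^2-\sum_j\frac{w_j}{2\mu}\big(|x_j^\top\alpha|-\lambda\big)_+^2 .$$

Expanding gives

$$P(b)-D(\alpha)=\tfrac12\|y-Xb-\alpha\|^2+\sum_j\Big[\lambda|b_j|+\frac{\mu b_j^2}{2w_j}+\frac{w_j}{2\mu}\big(|x_j^\top\alpha|-\lambda\big)_+^2-b_jx_j^\top\alpha\Big]. \tag{3}$$

Each bracket is nonnegative by the Fenchel–Young inequality.

Let $\alpha^*$ maximize $D$ over the whole space (the squared case) or over the nonnegative orthant (the hinge case). Since $D$ is 1-strongly concave, in both cases

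$$\|\alpha^*-\alpha\|^2\le2\big(P(b)-D(\alpha)\big)\qquad\text{for all } b \text{ and all } \alpha\ge0. \tag{4}$$

**Lemma 1 (Realization by graphs).** Suppose that $y=n_1^{-1/2}\mathbf 1\in\mathbb R^{3n_1}$ and that the entries of $X$ are $A_{ij}/q$, with integers $|A_{ij}|\le Q$. Then there is a graph database with $n=6Qn_1$ balanced labels and at most $2Q\sum_jw_j$ patterns. There is also a linear map $\alpha\mapsto\hat\alpha$ that multiplies all lengths by $\sqrt{n/3}$. They have these properties:

- The label vector is $\hat y$.
- Each pattern comes from a column $j$, and each nonzero column gives a pattern. The inner product of such a pattern with $\hat\alpha$ is $\pm q\sqrt{n_1}\,x_j^\top\alpha$.
- For either loss, the dual optimum at $(q\sqrt{n_1}\lambda,\ q^2\mu)$ is the image of $\alpha^*$.
- The size of the database is polynomial in $n$, the number of columns, and $\log\max_jw_j$.

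*Proof.* Index the instances by $(i,\varsigma,r)\in[3n_1]\times\{\pm1\}\times\mathbb Z_Q$, with label $\varsigma$. Define $\hat\alpha_{(i,\varsigma,r)}=\varsigma\sqrt{n_1}\,\alpha_i$.

For each $(j,\varsigma',r')$, take $w_j$ copies of the binary feature that contains $(i,\varsigma,r)$ exactly when

$$\varsigma\varsigma'=\operatorname{sign}A_{ij}\quad\text{and}\quad (r-r')\bmod Q<|A_{ij}|.$$

Its inner product with $\hat\alpha$ is $\varsigma'q\sqrt{n_1}\,x_j^\top\alpha$. Hence the dual objective at $(q\sqrt{n_1}\lambda,q^2\mu)$, evaluated at $\hat\alpha$, equals $2Qn_1D(\alpha)$.

This dual problem, with its constraints, is invariant under two maps. One shifts $r$ cyclically. The other exchanges the two values of $\varsigma$ and negates the vector. The maximizer is unique, so both maps fix it, and it has the form $\hat\alpha$. Every such vector sums to zero, and the hinge constraints reduce to $\alpha\ge0$. This identifies the optimum.

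It remains to realize the multiplicities. A star with $k\ge0$ leaves and distinct vertex labels has $2^k+k$ connected subgraphs. These numbers start at 1 and have consecutive ratios at most 3. The greedy method therefore writes $w_j$ as a sum of $O(1+\log w_j)$ of them. Give each binary feature the corresponding stars, using labels that occur nowhere else. Let each instance be the disjoint union of the stars of the features that contain it. The connected patterns then give exactly the required nonzero columns. ∎

### The design

Put $\eta=20\epsilon\le1/50$ and $\zeta=(\eta/600)^2$. Let $J\ge1$ and $1\le m\le(36\eta)^{-2}$ be integers, to be chosen at the end, and let $q_0=\lfloor1/(36\eta\sqrt m)\rfloor$. Let $K$ be the set of pairs $k=(\sigma,\xi)$ with

$$\sigma\in\{2,2+4\eta,2+8\eta,\dots\}\cap[2,3],\qquad \xi\in\{2^j(1+i/q_0): j\in[m],\ 0\le i<q_0\}.$$

Then $\sqrt m/(288\eta^2)\le|K|\le\eta^{-3}$. Put $N_0=J|K|$.

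Let $2^\ell$ be the least power of two with $2^\ell\ge N_0+2$, and let $n_1=m2^\ell$. Split $\mathbb R^{3n_1}$ into three equal blocks, and choose orthonormal vectors as follows.

- In the first block, $a$ is constant and positive. The vectors $e_0$ and $u_{tk}$, for $0\le t<J$ and $k\in K$, come from distinct nonconstant rows of the Sylvester–Hadamard matrix of order $2^\ell$, repeated $m$ times. All their entries in this block are $\pm n_1^{-1/2}$.
- The vector $e_*$ is the normalized indicator of the second block.
- The vectors $e_1,\dots,e_m$ are the normalized indicators of $m$ equal parts of the third block.

Then $y=a+e_*+m^{-1/2}\sum_{j\in[m]}e_j=n_1^{-1/2}\mathbf 1$, and $\|y\|^2=3$.

For $k=(\sigma,\xi)$, define

$$\phi_{kj}=\frac{(\sigma-1)\xi}{\xi+2^j},\qquad p_k=\sigma e_*+m^{-1/2}\sum_{j\in[m]}(1+\phi_{kj})e_j,\qquad \nu_k=1+\tfrac12\|p_k\|^2,$$

$$\lambda_k=\frac{1+\eta^2}{\sigma(\frac12\|p_k\|^2+\eta^2)},\qquad \tau_k=\frac1\sigma-\lambda_k,\qquad \mu_k=m\sigma\xi\lambda_k .$$

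Since $5\le\|p_k\|^2\le18$, we have $\sigma\lambda_k\in[1/9,1/2]$. It follows that

$$\lambda_k\in[\tfrac1{27},\tfrac14],\quad \tau_k\in[\tfrac16,\tfrac12],\quad \tau_k\le8\lambda_k,\quad \nu_k\in[\tfrac72,10],\quad \mu_k\in[\tfrac29,m2^m].$$

For $k\ne l$ we claim that

$$16\eta^2\le\|p_k-p_l\|^2\le5. \tag{5}$$

The upper bound holds because $\sigma\in[2,3]$ and $\phi_{kj}\in[0,2]$. If the two values of $\sigma$ differ, the $e_*$ coordinate gives the lower bound. Otherwise, let $\xi=2^j(1+i/q_0)$ be the smaller value of $\xi$. The larger is at least $\xi+2^j/q_0$. The derivative of $r/(1+r)$ is at least $1/9$ on $[1,2]$, so the $e_j$ coordinates differ by at least $1/(9q_0\sqrt m)\ge4\eta$.

Now define

$$s_j=\sqrt m\,e_j,\qquad h_{tk}=\frac{e_0+p_k+\eta u_{tk}}{\nu_k},\qquad g_{tk}=h_{tk}+u_{tk},$$

$$w=\lceil13m2^m/\zeta\rceil,\qquad \Sigma=2^{m+1}+2|K|w,\qquad G=\lceil2\Sigma/\zeta\rceil .$$

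The design has $J$ copies, indexed by $t$. Copy $t$ contains:

- the columns $16^{-t}s_j$ for $j\in[m]$, with weights $(256G)^t2^j$;
- the columns $16^{-t}h_{tk}$ and $16^{-t}g_{tk}$ for $k\in K$, each with weight $(256G)^tw$.

The columns $g_{tk}$ are used only for part 2 of the theorem. The target points and their proposed dual solutions are

$$\omega_{tk}=(16^{-t}\lambda_k,\ G^t\mu_k),\qquad \alpha_{tk}=a-\tau_ke_0+\lambda_kp_k-\tau_k\eta u_{tk}.$$

**Lemma 2.** Fix $(t,k)$, write $\alpha=\alpha_{tk}$, and omit the index $k$ from scalars. Then:

(a) $\alpha\ge0$, and $y-\alpha=\tau\nu\,h_{tk}+\sum_j(2^j\lambda\phi_j/\mu)\,s_j$.

(b) $s_j^\top\alpha=\lambda(1+\phi_j)\le\frac12$, $\ h_{tk}^\top\alpha=\lambda$, and $g_{tk}^\top\alpha=\lambda-\tau\eta\in[0,\lambda]$.

(c) For $(t',l)\ne(t,k)$, we have $h_{t'l}^\top\alpha=g_{t'l}^\top\alpha\in[0,\frac12]$. This value is at most $\lambda$ if $l\ne k$.

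*Proof.* Nonnegativity follows from $\tau(1+\eta)<1$. Since $\lambda+\tau=1/\sigma$,

$$y-\alpha-\tau\nu h_{tk}=y-a-\frac{p_k}{\sigma}=m^{-1/2}\sum_j\frac{(\sigma-1)2^j}{\sigma(\xi+2^j)}\,e_j .$$

As $\mu=m\sigma\xi\lambda$, this equals the sum in (a).

The definition of $\lambda$ is equivalent to $\tau(1+\eta^2)=\lambda(\frac12\|p_k\|^2-1)$. Thus

$$\nu h_{tk}^\top\alpha=\lambda\|p_k\|^2-\tau(1+\eta^2)=\lambda\nu .$$

The rest of (b) is immediate. For (c), the same identity gives

$$\nu_l\,h_{t'l}^\top\alpha=-\tau+\lambda p_k^\top p_l=\lambda\big(\nu_l-\tfrac12\|p_k-p_l\|^2\big)+\tau\eta^2 .$$

Apply (5), together with $\nu_l\ge7/2$ and $\tau\le8\lambda$. ∎

### The optima at the target points

At $\omega_{tk}$, let $b$ assign the coefficients in Lemma 2(a), multiplied by $16^t$, to the columns of copy $t$. All other coefficients are zero. The squared term of (3) vanishes, and we bound the brackets in three groups.

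*Copy $t$.* The scale factors cancel. By Lemma 2, every bracket vanishes except that of $h_{tk}$, which equals $\mu_k(\tau_k\nu_k)^2/(2w)\le\zeta$.

*Copies $t'>t$.* Their inner products with $\alpha_{tk}$ lie in $[0,16^{-t}/32]$, which is below $16^{-t}\lambda_k$. Their brackets vanish.

*Copies $t'<t$.* Their brackets sum to at most

$$\sum_{t'<t}\frac{\Sigma G^{t'}}{8G^t\mu_k}\le\frac{9\Sigma}{8G}\le\zeta .$$

So the gap is at most $2\zeta$.

Next we round the design. Let

$$\zeta'=\frac{\zeta\,16^{1-J}}{27\sqrt3},\qquad q=\lceil\sqrt{3n_1}/\zeta'\rceil,$$

and round every entry to a multiple of $1/q$. Each column moves by at most $\zeta'$, and $\zeta'\le\zeta\lambda/\sqrt3$ at every target point $(\lambda,\mu)$.

Write $\alpha=\alpha_{tk}$. The coefficients $b$ are nonnegative and are supported on columns with $x_j^\top\alpha\ge\lambda$. Therefore

$$0\le\lambda\|b\|_1\le(y-\alpha)^\top\alpha\le\tfrac34,\qquad \|\alpha\|\le\sqrt3 .$$

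Rounding moves $Xb$ by at most $\sqrt3\zeta/4$, so it raises $P(b)$ by at most $\zeta$.

On the dual side, replace $\alpha$ by $(1-\zeta)\alpha$. A rounded column $x'$ satisfies

$$(1-\zeta)|x'^\top\alpha|-\lambda\le(1-\zeta)\big(|x^\top\alpha|-\lambda\big),$$

so no dual penalty term increases. The quadratic part of $D$ decreases by at most $\frac34\zeta+\frac32\zeta^2\le\zeta$.

The rounded design thus has gap at most $4\zeta$. By (4), its optimum satisfies, for either loss,

$$\|\alpha^*(\omega_{tk})-\alpha_{tk}\|\le\sqrt{8\zeta}+\sqrt3\,\zeta\le\eta/200. \tag{6}$$

The target points lie in the path domain for a suitable $J$. Before rounding, $s_j^\top y=1$ and

$$0\le h_{tk}^\top y=g_{tk}^\top y\le\sqrt2\,\|p_k\|/\nu_k\le1 .$$

After rounding, $|\lambda_{\max}-1|\le\zeta$ in the units of the design. Choose $J=\lfloor\log_{16}(T/2)\rfloor\ge1$. Then $\lambda_{\max}/T\le16^{1-J}/27$, as required.

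### No small subspace suffices

Apply Lemma 1 to the rounded design. We identify the design space with its image in $\mathbb R^n$, measuring lengths in the units of the design. In these units $r_0=\sqrt3$.

Let $\dim W\le N_0/4$. Let $U$ be the span of the $u_{tk}$, and let $\Pi$ be the orthogonal projector onto $U\cap W^\perp$. Its trace is at least $3N_0/4$. Hence some $(t,k)$ satisfies $\|\Pi u_{tk}\|^2\ge3/4$.

We have $\Pi\alpha_{tk}=-\tau_k\eta\,\Pi u_{tk}$. With $\alpha^*=\alpha^*(\omega_{tk})$, inequality (6) gives

$$\operatorname{dist}(\alpha^*,W)\ge\|\Pi\alpha^*\|\ge\frac{\sqrt3}{12}\eta-\frac\eta{200}>\sqrt3\,\epsilon .$$

The isometry $I-2\Pi$ fixes $W$ pointwise, so it preserves every $W$-based region. A safe one therefore contains both $\alpha^*$ and $(I-2\Pi)\alpha^*$. These are $2\|\Pi\alpha^*\|$ apart, which proves part 1.

For part 2, we have $g_{tk}^\top\alpha_{tk}=\lambda_k-\tau_k\eta$, whereas

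$$g_{tk}^\top(I-2\Pi)\alpha_{tk}=\lambda_k-\tau_k\eta+2\Big(1+\frac\eta{\nu_k}\Big)\tau_k\eta\,\|\Pi u_{tk}\|^2\ge\lambda_k+\tfrac12\tau_k\eta .$$

Let $g'$ be $16^t$ times the rounded column $16^{-t}g_{tk}$. Then $\|g_{tk}\|\le2$ and $\|g'-g_{tk}\|\le\zeta$. By (6), replacing $(g_{tk},\alpha_{tk})$ by $(g',\alpha^*)$ changes either inner product by less than $\eta/50$. Using $1/6\le\tau_k\le8\lambda_k$, we obtain

$$0<g'^\top\alpha^*\le\lambda_k-\eta/7\le(1-\epsilon)\lambda_k,\qquad g'^\top(I-2\Pi)\alpha^*>\lambda_k .$$

Any pattern coming from this column proves part 2.

### Choice of $m$

The numbers $n_1$, $q$ and $Q$ are polynomial in $16^J$ and $1/\eta$. Also $\log\Sigma$ and $\log G$ are $O(m+\log(1/\eta))$. By Lemma 1, the database has size polynomial in $T$ and $1/\epsilon$. The logarithm of its number of patterns is at most $C_1J(m+\log(1/\eta))$ for an absolute constant $C_1$.

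Choose

$$m=\Big\lfloor\min\Big\{(36\eta)^{-2},\ \frac{\log d}{2C_1J}\Big\}\Big\rfloor .$$

If $C$ is large enough, then $m\ge1$ and there are at most $d$ patterns. Since $J=\Theta(\Lambda)$, we have $N_0\ge J\sqrt m/(288\eta^2)=\Omega(\Phi)$. ∎

## Note S2: Proof of Theorem 2

We approximate the concave optimal value by tangent planes, as in [6, 8, 9]. The counting within one cell is a form of Dudley's argument [12], written with Minty's parametrization [13].

Use $\delta$ and $\mu_\pm$ from (2). For $\lambda>0$ and $\mu\ge0$, let $V(\omega)=\min P_\omega/\Delta$. This function is concave, is nondecreasing in each variable, and takes values in $[0,1]$.

Fix an optimal solution at each $\omega'$, and let $A_{\omega'}(\omega)$ be its objective value at $\omega$, divided by $\Delta$. Then $A_{\omega'}$ is affine with nonnegative coefficients, $A_{\omega'}\ge V$, and equality holds at $\omega'$. We say that $\omega'$ *serves* $\omega$ with error $\varepsilon'$ if $A_{\omega'}(\omega)\le V(\omega)+\varepsilon'$.

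**Step 1: restricting $\mu$.** For $\mu\ge\mu_+$, the intercept-only pair has gap at most $d\lambda_{\max}^2/(2\mu)\le\delta\Delta/2$. This pair is the optimum at $\lambda_{\max}$, and we include it among the references.

A solution at $\mu=0$ has $\|\beta\|\le\|\beta\|_1\le\Delta/\lambda$. Hence $V(\lambda,\mu_-)\le V(\lambda,0)+\delta/2$. A point serving $(\lambda,\mu_-)$ with error $3\delta$ thus serves every $(\lambda,\mu)$ with $\mu\le\mu_-$ with error $4\delta$.

We now give two ways to serve the rectangle $R=[\lambda_{\min},\lambda_{\max}]\times[\mu_-,\mu_+]$ with error $3\delta$. Note that $\log(\mu_+/\mu_-)=O(H)$.

**Step 2: $O(\Lambda\delta^{-3/2})$ points.** Split the range of $\lambda$ into $O(\Lambda)$ intervals of ratio at most 2. In one interval, rescale $\lambda$ to $x\in[1,2]$.

For $\omega=(x,\mu)$, let $g\in[0,1]$ be the slope of $A_\omega$ in $x$. Let $z$ be a multiple of $\sqrt\delta$ nearest to $x-g$, and put

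$$M=V(\omega)+g(z-x)+g^2/2 .$$

Both $z$ and $M$ are bounded by absolute constants. Classifying points by $(z,\lfloor M/\delta\rfloor)$ therefore gives $O(\delta^{-3/2})$ classes.

In each class, choose $\omega'=(x',\mu')$ such that every member has $\mu\le(1+\delta)\mu'$. The slope of $A_{\omega'}$ in $\mu$ lies in $[0,1/\mu']$. So every member $\omega$ satisfies

$$\begin{aligned}
A_{\omega'}(\omega)&\le V(\omega')+g'(x-x')+\delta
= M'+g'(x-z)-\tfrac12g'^2+\delta\\
&\le M+\tfrac12(x-z)^2+2\delta
= V(\omega)+\tfrac12(x-g-z)^2+2\delta\\
&\le V(\omega)+3\delta .
\end{aligned}$$

**Step 3: $O(\sqrt{\Lambda H}/\delta)$ points.** We first bound sums of second differences.

Let $v$ be the restriction of $V$ to a horizontal or vertical line. Let $g(x)$ be its chosen tangent slope and $I(x)=v(x)-xg(x)\in[0,1]$ its intercept. For $x_1<x_2$, concavity gives

$$I(x_2)-I(x_1)\ge x_1\big(g(x_1)-g(x_2)\big)\ge0 .$$

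Consequently, for $0<\rho\le1/8$ and $x^\pm=(1\pm4\rho)x$,

$$2v(x)-v(x^-)-v(x^+)\le4\rho x\big(g(x^-)-g(x^+)\big)\le8\rho\big(I(x^+)-I(x^-)\big).$$

We have $(1+4\rho)/(1-4\rho)\le(1+\rho)^{10}$. Along a geometric progression of ratio $1+\rho$, the intervals $[x^-,x^+]$ therefore split into ten families with disjoint interiors. The second differences along the progression sum to at most $80\rho$.

Now take $\rho=\frac18\sqrt{\Lambda/H}$. Consider the centers in $R$ with coordinates

$$\lambda_i=\lambda_{\min}(1+\rho)^i,\qquad \mu_j=\mu_-(9/8)^j .$$

There are $O(\Lambda/\rho)$ columns and $O(H)$ rows. At a center $\bar\omega=(\lambda_i,\mu_j)$, use local coordinates $p=(s,t)$ for the point $\bar\omega+(s\rho\lambda_i,\ t\mu_j/8)$. The cells $|s|,|t|\le1$ cover $R$.

In these coordinates, $f=A_{\bar\omega}-V$ is convex and nonnegative, with $f(0)=0$. Put

$$\theta=f(4,0)+f(-4,0)+f(0,4)+f(0,-4).$$

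Then $f\le\theta$ on $|s|+|t|\le4$. Also $\theta$ is the sum of a horizontal and a vertical second difference. Summing along rows and columns gives

$$\sum_{\text{cells}}\theta=O(\rho H+\Lambda/\rho)=O(\sqrt{\Lambda H}).$$

*Cells with $\theta\le\delta$.* In each column, classify the centers by $\lfloor V/\delta\rfloor$, and choose the one with the largest $\mu$ in each class. This uses $O(\Lambda/(\rho\delta))=O(\sqrt{\Lambda H}/\delta)$ points, and it serves every center with error $\delta$.

Let $A$ be the affine function serving the center of such a cell. For $p$ in the cell, $f(\pm p)\le\theta/2$ by convexity. Hence

$$A(p)=2A(0)-A(-p)\le2V(0)+2\delta-V(-p)=V(p)+2\delta+f(p)+f(-p)\le V(p)+3\delta .$$

*Cells with $\theta>\delta$.* For $p$ in the cell, let $g$ be the subgradient of $f$ given by the chosen tangent plane. Moving by $\pm2$ along either axis stays within $|s|+|t|\le4$. Thus each coordinate of $g$ has absolute value at most $\theta/2$.

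The vector $z=\sqrt\theta\,p+g/\sqrt\theta$ therefore lies in a square of side $3\sqrt\theta$. Divide this square into at most $16\theta/\delta$ squares of side at most $\sqrt\delta$. If $p$ and $p'$ map to the same small square, then $p'$ serves $p$ with error

$$f(p)-f(p')-g'^\top(p-p')\le(g-g')^\top(p-p')\le\tfrac14\|z-z'\|^2\le\delta/2 .$$

Choose one point of $R$ for each small square that is reached from $R$. Over all these cells, this uses $O(\sum\theta/\delta)=O(\sqrt{\Lambda H}/\delta)$ points.

**Step 4: dual certificates.** Take the smaller of the two families, say with $N$ affine functions $A_k$. On $[\lambda_{\min},\lambda_{\max}]\times[0,\mu_+]$ we have $\min_kA_k\le V+4\delta$.

The sets on which each $A_k$ is minimal divide this rectangle into at most $N$ convex polygons. By Euler's formula, they have $O(N)$ vertices in total. Add the optimal solutions at these vertices.

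A point $\omega$ of polygon $k$ is a convex combination $\sum_it_i\omega_i$ of at most three of its vertices. The dual objective is jointly concave in $(\omega,\alpha)$, because it is the infimum over $(z,\beta)$ of the affine functions

$$L(z)+\alpha^\top(z-X\beta)+\lambda\|\beta\|_1+\tfrac\mu2\|\beta\|^2 .$$

Therefore

$$D_\omega\Big(\sum_it_i\alpha^*(\omega_i)\Big)\ge\Delta\sum_it_iV(\omega_i)\ge\Delta\big(A_k(\omega)-4\delta\big).$$

Paired with primal solution $k$, this dual vector has gap at most $4\delta\Delta=\epsilon^2\Delta$. By (1), the radius is at most $\epsilon r_0$.

Finally, let $z$ be the fitted vector of solution $k$ and $z^*$ the optimal fitted vector at $\omega$. Smoothness and convexity [14, Theorem 2.1.5] give

$$L(z)\ge L(z^*)+\nabla L(z^*)^\top(z-z^*)+\tfrac1{2\gamma}\|\nabla L(z)-\nabla L(z^*)\|^2 .$$

Adding the subgradient inequality for the penalty at the optimum shows that $\frac1{2\gamma}\|\nabla L(z)-\nabla L(z^*)\|^2$ is at most the primal suboptimality of solution $k$. This is at most $\epsilon^2\Delta$, which proves the single-ball statement. ∎

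## Note S3: Proof of Theorem 3

Consider a target $(\lambda',\kappa')$. It has $\lambda'=t\lambda$ for some swept value $\lambda$ and some $t\in[1-\epsilon,1]$.

Let $(\beta,\beta_0,\alpha)$ be optimal at $(\lambda,\kappa)$ with $\kappa>0$. The optimality conditions give

$$(|x_j^\top\alpha|-\lambda)_+=\lambda\kappa|\beta_j|,\qquad \beta_jx_j^\top\alpha=\lambda|\beta_j|+\lambda\kappa\beta_j^2 .$$

Identity (3) holds with unit weights and with the intercept included in the fit, since $\mathbf 1^\top\alpha=0$. For $\kappa'>0$, it shows that the gap of $(\beta,\beta_0,t\alpha)$ at the target is

$$\tfrac12(1-t)^2\|\alpha\|^2+t\,\frac{(\kappa'-\kappa)^2}{\kappa\kappa'}\,b\Delta. \tag{7}$$

The first term is at most $\epsilon^2\Delta$. There are three cases.

- If $\kappa\le\kappa'\le\kappa e^h$ for a step of the sweep, the second term is at most $(2\cosh h-2)b\Delta\le1.1\,\epsilon^2\Delta$.
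- If $\lambda\kappa'\le\mu_-$, use the reference at $\kappa=0$. The second term is then replaced by $\frac12\lambda'\kappa'\|\beta\|^2\le\delta\Delta/2$.
- If $\lambda\kappa'\ge2\mu_+$, then $\lambda'\kappa'\ge\mu_+$, and Step 1 of Note S2 applies.

In all cases the gap is below $4\epsilon^2\Delta$, which gives the claimed radius.

It remains to count the steps for one value of $\lambda$. Their lengths $h$ sum to $O(H)$, so there are $O(H)$ steps with $h=1$.

The quantity $\mu^2\|\beta^*\|^2=\sum_j(|x_j^\top\alpha^*|-\lambda)_+^2$ is penalized in the dual with weight $1/(2\mu)$. It is therefore nondecreasing in $\mu$. By concavity of $V$, a step with $h<1$ raises $V$ by at least

$$\frac{(e^h-1)\,\mu\,\|\beta^*(\lambda,\mu e^h)\|^2}{2\Delta}\ge\frac{hb}{e^2}=\frac{\epsilon^2}{e^2h}.$$

Since $0\le V\le1$, these steps satisfy $\sum1/h\le e^2/\epsilon^2$. By the Cauchy–Schwarz inequality, their number is at most

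$$\Big(\sum h\cdot\sum\frac1h\Big)^{1/2}=O(\sqrt H/\epsilon).$$

Multiplying by the $O(\Lambda/\epsilon)$ values of $\lambda$ completes the proof. ∎
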